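# On the Number of Unstable Directions of Gradient Descent for Large Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above a critical step-size, every global minimum of a linear network is unstable for gradient descent. We ask how many unstable directions a minimum must then have. This amounts to minimizing each eigenvalue of the Hessian over the manifold of minima, a problem previously solved for the largest eigenvalue. For isotropic data we solve it for every eigenvalue, at all depths and widths. The least number of unstable directions is a staircase in the step-size. Its heights are Turán-type numbers, and its steps are located by the spectral radii of tight paths in uniform hypergraphs. For general data we locate the steps up to explicit condition numbers and find the final height exactly. As an application, we compute the Hausdorff dimension of the set of convergent initializations whose orbits avoid the singular set of the gradient descent map. For almost every choice of coordinate-wise step-sizes between two consecutive steps, no orbits need to be excluded.

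## 1 Introduction

Near a minimum $\theta$ of a loss $L$, the gradient descent map $G$ with step-size $\eta$ is governed by its linearization
$$DG(\theta)=I-\eta H_L(\theta).$$
Each eigenvalue of the Hessian $H_L(\theta)$ above $2/\eta$ contributes an unstable direction. The minima of a linear network form an unbounded manifold $M$, along which the non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ vary. Crăciun and Ghoshdastidar (2024) study these eigenvalues as functions on $M$. They conclude that beyond a critical step-size, the set $W^s(M)$ of initializations converging to a minimum has measure zero.

That conclusion needs only one unstable direction at each minimum, and the critical step-size $2/\inf_M\lambda_1$ has since been computed (Fang, Calhoun and Bi 2026). However, Crăciun and Ghoshdastidar propose a threshold for *each* eigenvalue. This suggests a finer question:

**Given a step-size $\eta$, how few unstable directions can a global minimum have, and how small does this force $W^s(M)$ to be?**

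Suppose, for instance, that the $r\times r$ identity is factored into $h$ layers. **We show that the least number of unstable directions jumps from $0$ to $r(r+1)/2$ at $\eta=2/h$, climbs an explicit staircase, and equals $r^2-t_h(r)$ for all $\eta>2$.** Here $t_h(r)$ is the Turán number, the largest number of edges in an $h$-partite graph on $r$ vertices.

In particular, $t_h(r)$ non-zero eigenvalues can be made arbitrarily small. This corrects Theorem 5 and Corollary 6 of Crăciun and Ghoshdastidar (2024), according to which all non-zero eigenvalues are proper and bounded away from zero. Their measure-zero theorem remains true (Remark 2).

### 1.1 Technical Contributions

1. Theorem 2 determines $\inf_M\lambda_i$ for every $i$ and every architecture when the data are isotropic. For general data it determines these infima up to explicit constants, and so identifies exactly which ones are positive. The main step is a Turán-type bound for sums of Kronecker products of non-commuting matrices (Lemma 5).
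2. Theorem 8 determines which eigenvalues are proper functions on $M$.
3. Theorem 10 shows that the least number of unstable directions is the Hausdorff codimension of the part of $W^s(M)$ along whose orbits $DG$ is invertible.
4. For any polynomial loss, almost all coordinate-wise step-sizes give a gradient descent map with finite fibers (Proposition 13). For linear networks this yields the dimension of the whole stable set (Theorem 12).

**Example 1.** Let $L=\frac12\|I-W_2W_1\|^2$ with $6\times6$ layers. At a minimum, the 36 non-zero eigenvalues are $a_i+1/a_j$, where $a_1,\dots,a_6$ are the eigenvalues of $W_1^TW_1$. Sending three of the $a_i$ to zero and three to infinity sends nine eigenvalues to zero. Theorem 2 gives the least number of unstable directions:

| $\eta$ | $(0,1)$ | $(1,\frac2{\sqrt3})$ | $(\frac2{\sqrt3},\sqrt5-1)$ | $(\sqrt5-1,\sqrt2)$ | $(\sqrt2,2)$ | $(2,\infty)$ |
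|---|---|---|---|---|---|---|
| least number | 0 | 21 | 22 | 23 | 24 | 27 |

## 2 Related Work

We discuss in turn the landscape of linear networks, step-size thresholds, and the tools we borrow.

### 2.1 The Loss Landscape

Trager, Kohn and Bruna (2020) describe the landscape through the matrix multiplication map, and we use their framework. The Kronecker structure of the Hessian on $M$ appears in Mulayoff and Michaeli (2020) and Kamber and Parhi (2025). Ghosh et al. (2025) compute the whole spectrum at balanced minima. The minima that are extremal for our question are in general far from balanced.

Pepin Lehalleur and Rimányi (2024) express the codimension of $\{W_h\cdots W_1=0\}$ by a quadratic integer program. The same program gives the final height of our staircase (Remark 1).

### 2.2 Optimization with Large Step-Sizes

The results closest to ours concern $\lambda_1$. Mulayoff and Michaeli (2020) find its minimum over $M$ for whitened inputs. Fang, Calhoun and Bi (2026) do so for any input covariance, provided the network can represent the least-squares solution. They also show that this value determines the supremum of the step-sizes for which $W^s(M)$ has positive measure. **We minimize the remaining eigenvalues, which describe what happens above that threshold.**

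Liang and Montúfar (2025) determine the convergence region for two-layer factorization of a scalar. MacDonald and Vidal (2026) analyze the dynamics near the flattest minima for step-sizes close to the threshold.

### 2.3 Dynamical and Combinatorial Tools

Pulling back center-stable manifolds to study $W^s(M)$ follows Lee et al. (2019) and Ahn, Zhang and Sra (2022). For diagonal layers, our count rests on the classical coloring of a directed graph by longest paths, due to Gallai and Roy, and on Turán's edge count. For general layers we use the Kantorovich potentials of one-dimensional optimal transport (Villani 2003). Hypergraph spectral radii are meant in the sense of Cooper and Dutle (2012), and the ratios in Lemma 4(c) are related to the normal labelings of Lu and Man (2016).

## 3 Preliminaries

This section fixes notation and reduces the Hessian to a sum of Kronecker products. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\nu_i(A)$ for the $i$-th largest eigenvalue of a symmetric matrix $A$.

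### 3.1 Gradient Descent

For a smooth loss $L:\mathbb R^{d_\theta}\to\mathbb R$ and positive step-sizes $\eta_j$, let
$$G(\theta)=\theta-E\nabla L(\theta),\qquad E=\operatorname{diag}(\eta_1,\dots,\eta_{d_\theta}).$$
Ordinary gradient descent is the case $E=\eta I$. Let $S(G)=\{\det DG=0\}$.

**Definition 1 (Stable sets).** Let $M$ be the set of global minima. The set $W^s(M)$ consists of the points whose orbit under $G$ converges to a point of $M$. Its subset $W^s_{\rm reg}(M)$ consists of those whose orbit never meets $S(G)$.

### 3.2 Loss Landscape of Linear Networks

Let $h\ge2$ and $\theta=(W_1,\dots,W_h)$, with $W_k\in\mathbb R^{d_k\times d_{k-1}}$. Put
$$\mu(\theta)=W_h\cdots W_1,\qquad l(W)=\tfrac12\|Y-WX\|^2,\qquad L=l\circ\mu,$$
$$r=\min_k d_k,\qquad p=d_0-r,\qquad q=d_h-r,\qquad N=r(r+p+q).$$

We make two assumptions throughout.

- The matrix $\Sigma=XX^T$ is invertible.
- The singular values $\tau_1\ge\tau_2\ge\cdots$ of $Q=YX^T\Sigma^{-1/2}$ satisfy $\tau_r>\tau_{r+1}$, where $\tau_{r+1}=0$ if $r=\min(d_0,d_h)$.

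Up to a constant, $l(W)=\frac12\|W\Sigma^{1/2}-Q\|^2$. By the Eckart–Young theorem, $l$ has a unique minimizer $W^*$ among matrices of rank at most $r$, and $W^*$ has rank $r$. Thus $M=\mu^{-1}(W^*)$.

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the singular values of $W^*$, and put $\chi=\sigma_1/\sigma_r$ and $\gamma=\tau_{r+1}/\tau_r$. We call the data *isotropic* if $\Sigma=I$, $\chi=1$ and $\gamma=0$.

**Lemma 1 (The Hessian is comparable to the squared Jacobian).** *The set $M$ is a manifold of codimension $N$, with tangent space $\ker D\mu$. On $M$,*
$$(1-\gamma)\lambda_{\min}(\Sigma)\,D\mu^TD\mu\ \preceq\ H_L\ \preceq\ (1+\gamma)\lambda_{\max}(\Sigma)\,D\mu^TD\mu .$$

*Proof.* Near $M$, the map $\mu$ takes values in the $N$-dimensional manifold of matrices of rank $r$. The variations $\dot W_1=W_1U$ and $\dot W_h=VW_h$ produce all its tangent vectors $W^*U+VW^*$ at $W^*$. So $\mu$ is a submersion into that manifold along $M$, which gives the first claim.

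Since $W^*$ is a critical point of the restriction of $l$ to that manifold, $H_L$ is the pullback by $D\mu$ of the Hessian of the restriction. In singular bases, write $Q=\operatorname{diag}(Q_1,Q_2)$ with $Q_1$ of size $r$. The rank-$r$ matrices near $W^*$ are given by
$$W\Sigma^{1/2}=\begin{pmatrix}Q_1+a&b\\c&c(Q_1+a)^{-1}b\end{pmatrix}.$$
In these coordinates the Hessian form is $\|a\|^2+\|b\|^2+\|c\|^2-2\langle Q_2,cQ_1^{-1}b\rangle$. The first three terms sum to $\|\dot W\Sigma^{1/2}\|^2$, and the last has modulus at most $2\gamma\|b\|\|c\|$. ∎

Put $A_k=W_k\cdots W_1$ and $B_k=W_h\cdots W_{k+1}$, with $A_0=I$ and $B_h=I$. Let $P_k=A_k^TA_k$ and $R_k=B_kB_k^T$. Since $D\mu(\theta)\dot\theta=\sum_kB_k\dot W_kA_{k-1}$, we have
$$K(\theta):=D\mu\,D\mu^T=\sum_{k=1}^hP_{k-1}\otimes R_k. \tag{1}$$

### 3.3 Two Combinatorial Sequences

**Definition 2 (Heights).** For $m\ge1$, let
$$\kappa_m=\min\Big\{\sum_{a\le b}n_an_b+pn_1+qn_m\ :\ n_1,\dots,n_m\in\mathbb Z_{\ge0},\ \sum_an_a=r\Big\}.$$

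Appending $n_{m+1}=0$ shows that $N=\kappa_1\ge\kappa_2\ge\cdots$. Since $\sum_{a\le b}n_an_b=\frac12(r^2+\sum_an_a^2)$, we have $\kappa_m=r(r+1)/2$ for $m\ge r+2$. If $p=q=0$, then $\kappa_m=r^2-t_m(r)$.

**Definition 3 (Spectral radii of tight paths).** Let $\rho_m=0$ for $m<h$. For $m\ge h$, let
$$\rho_m=\max\Big\{h\sum_{s=1}^{m-h+1}(w_s\cdots w_{s+h-1})^{1/h}\ :\ w_i\ge0,\ \sum_{i=1}^mw_i=1\Big\}.$$

This is the spectral radius of the hypergraph on $\{1,\dots,m\}$ whose edges are the sets of $h$ consecutive integers. The sequence is non-decreasing. Uniform weights and the AM–GM inequality give $h(m-h+1)/m\le\rho_m\le h$, so $\rho_m\to h$. One has $\rho_h=1$ and $\rho_{h+1}=2^{1-1/h}$. For $h=2$ one has $\rho_m=2\cos\frac\pi{m+1}$.

## 4 Main Results: Linear Networks

We first compute the infima of the eigenvalues, and then describe their behavior at infinity. The last part treats the consequences for gradient descent.

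### 4.1 The infimum of each eigenvalue of $H_L$

For $1\le i\le N$, let $\Lambda_i=\inf_{\theta\in M}\lambda_i(\theta)$, and define
$$\Lambda_i^0=\begin{cases}h,& i\le r(r+1)/2,\\ \rho_m,&\kappa_{m+1}<i\le\kappa_m.\end{cases}$$

**Theorem 2 (Infima of the eigenvalues).** *For isotropic data,*
$$\Lambda_i=\sigma_r^{2-2/h}\Lambda_i^0\qquad(1\le i\le N).$$
*For general data, $C_-\Lambda_i^0\le\Lambda_i\le C_+\Lambda_i^0$, where*
$$C_-=(1-\gamma)\lambda_{\min}(\Sigma)\chi^{-2}\sigma_r^{2-2/h},\qquad C_+=(1+\gamma)\lambda_{\max}(\Sigma)\chi^{2}\sigma_r^{2-2/h}.$$
*In particular, exactly $\kappa_h$ eigenvalues are bounded away from zero on $M$.*

Put $\Lambda_0=\infty$ and $\Lambda_{N+1}=0$. The intervals
$$I_\kappa=\{\eta>0:\Lambda_{\kappa+1}<2/\eta<\Lambda_\kappa\},\qquad 0\le\kappa\le N,$$
some of which may be empty, contain all but finitely many step-sizes.

**Corollary 3 (Least number of unstable directions).** *For $\eta\in I_\kappa$, the least number of eigenvalues above $2/\eta$ at a global minimum is $\kappa$. For all $\eta>2/C_-$ it is $\kappa_h$.*

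*Proof.* If $\eta\in I_\kappa$, then $\lambda_\kappa>2/\eta$ everywhere on $M$, while all later eigenvalues are below $2/\eta$ somewhere on $M$. For the second claim, $\Lambda_{\kappa_h}\ge C_-\rho_h=C_-$ and $\Lambda_{\kappa_h+1}=0$. ∎

The idea behind Theorem 2 is visible for diagonal factorizations of the identity. There $K$ is diagonal, with one entry for each ordered pair $(i,j)$ of neurons. Draw an arrow $i\to j$ when that entry is below $\rho_m$. The AM–GM inequality rules out a directed walk with $m$ arrows, so the graph is $m$-partite and has at most $t_m(r)$ arrows.

For $h\ge3$ the matrices $P_k$ need not commute, and then there is no such graph. Two lemmas overcome this. The first is a scalar construction, proved in the appendix.

**Lemma 4 (Extremal profiles).** *Let $m\ge h-1$ and $\delta>0$. There are smooth functions $x_0,\dots,x_h,\beta:\mathbb R\to(0,\infty)$ such that:*

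*(a) $x_0=x_h=1$, the functions $x_1,\dots,x_{h-1}$ are strictly increasing, and $\beta$ is decreasing;*

*(b) $x_{k-1}(s-1)\,x_{k+1}(s+1)=\beta(s)\,x_k(s)^2$ for $0<k<h$ and all $s$;*

*(c) $\big|\sum_{k=1}^h x_{k-1}(c)/x_k(c+1)-\rho_m\big|<\delta$ for $c=1,\dots,m$;*

*(d) $x_k(1)<\delta$ and $x_k(m+1)>1/\delta$ for $0<k<h$.*

The second lemma bounds a sum of $h$ Kronecker products from below by a difference of two commuting terms, and recovers a coloring.

**Lemma 5 (Non-commutative coloring).** *Let $m\ge h$ and $\delta>0$. Let $\tilde P_0,\dots,\tilde P_h$ be positive definite $d\times d$ matrices with $\tilde P_0=\tilde P_h=I$. There are symmetric matrices $\Phi,\Psi$, with eigenvalues $\phi_1\le\dots\le\phi_d$ and $\psi_1\le\dots\le\psi_d$, and colors $c_1,\dots,c_d\in\{1,\dots,m\}$, such that*
$$\sum_{k=1}^h\tilde P_{k-1}\otimes\tilde P_k^{-1}\ \succeq\ \Phi\otimes I-I\otimes\Psi \tag{2}$$
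*and $\phi_i-\psi_j\ge\rho_m-\delta$ whenever $c_j\le c_i$.*

*Proof.* Decrease $\delta$ until every $\tilde P_k$ has its spectrum in $[\delta,1/\delta]$, and take the functions of Lemma 4. Define
$$f_k(s)=\int_1^s\frac{x_k'(t)}{x_{k+1}(t+1)}\,dt\quad(0\le k<h),\qquad g_k(s)=\int_1^s\frac{x_{k-1}(t-1)\,x_k'(t)}{x_k(t)^2}\,dt\quad(0<k\le h).$$
Then $f_0=g_h=0$, and the remaining functions are strictly increasing. Let $f=\sum_kf_k$ and $g=\sum_kg_k$.

*Step 1: a scalar inequality.* For $1\le k\le h$, put
$$\Delta_k(s,t)=\frac{x_{k-1}(s)}{x_k(t)}-f_{k-1}(s)+g_k(t).$$
Its partial derivatives are
$$\partial_s\Delta_k=x_{k-1}'(s)\Big(\frac1{x_k(t)}-\frac1{x_k(s+1)}\Big),\qquad \partial_t\Delta_k=\frac{x_k'(t)}{x_k(t)^2}\big(x_{k-1}(t-1)-x_{k-1}(s)\big).$$
Both vanish on the line $t=s+1$, so $\Delta_k$ has a constant value $a_k$ there. The derivative $\partial_t\Delta_k$ is non-positive for $t<s+1$ and non-negative for $t>s+1$. Hence $\Delta_k\ge a_k$ everywhere. With $a=\sum_ka_k$, property (c) gives
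$$a+f(c)-g(c+1)\ge\rho_m-\delta\qquad(c=1,\dots,m). \tag{3}$$

*Step 2: passing to matrices.* By (a) and (d), for $0<k<h$ we can write $\tilde P_k=x_k(\Xi_k)$, where $\Xi_k$ is symmetric with spectrum in $(1,m+1)$. Put $\Xi_0=\Xi_h=I$. The matrices $\Xi_{k-1}\otimes I$ and $I\otimes\Xi_k$ commute, so Step 1 applies in a common eigenbasis:
$$\tilde P_{k-1}\otimes\tilde P_k^{-1}\succeq a_kI+f_{k-1}(\Xi_{k-1})\otimes I-I\otimes g_k(\Xi_k).$$
Summing over $k$ gives (2), with
$$F=\sum_{0<k<h}f_k(\Xi_k),\qquad\Phi=aI+F,\qquad\Psi=\sum_{0<k<h}g_k(\Xi_k).$$

*Step 3: comparing the two spectra.* Property (b) says that $g_k'=\beta f_k'$ for $0<k<h$. Since $f_k'\ge0$ and $\beta$ is decreasing,
$$g_k(t)-g_k(s)\le\beta(s)\big(f_k(t)-f_k(s)\big)\qquad\text{for all }s,t.$$
The factor $\beta(s)$ does not depend on $k$. We may therefore substitute $\Xi_k$ for $t$ and sum, which gives
$$\Psi-g(s)I\preceq\beta(s)\big(F-f(s)I\big)\qquad\text{for all }s. \tag{4}$$

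Since $f(1)I\prec F\prec f(m+1)I$, the eigenvalues of $F$ can be written as $f(s_1)\le\dots\le f(s_d)$ with $1<s_j<m+1$. Take $s=s_j$ in (4) and compare the $j$-th smallest eigenvalues of the two sides. This yields $\psi_j\le g(s_j)$.

Set $c_j=\lfloor s_j\rfloor$. If $c_j\le c_i$, then $s_i\ge c_i$ and $s_j<c_i+1$. By (3),
$$\phi_i-\psi_j\ge a+f(c_i)-g(c_i+1)\ge\rho_m-\delta.\qquad∎$$

Let $J$ be the $d_h\times d_0$ matrix obtained by padding $I_r$ with zeros. We now prove matching bounds on $\mu^{-1}(J)$, for arbitrary widths.

**Proposition 6 (Lower bound).** *If $\mu(\theta)=J$ and $m\ge h$, then $\nu_{\kappa_m}(K(\theta))\ge\rho_m$.*

*Proof.* Let $\mathbb R^d=\mathbb R^r\oplus\mathbb R^p\oplus\mathbb R^q$. Embed $\mathbb R^{d_0}$ by $\iota(v,v')=(v,v',0)$ and $\mathbb R^{d_h}$ by $\jmath(v,v'')=(v,0,v'')$. Then $\jmath^T\iota=J$ and $\ker\jmath^T\subset\operatorname{im}\iota$.

Fix $\varepsilon>0$ and $0<k<h$, and put
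$$A'=\begin{pmatrix}A_k\\\sqrt\varepsilon I_{d_0}\\0\end{pmatrix},\qquad B'=\begin{pmatrix}B_k&0&\sqrt\varepsilon I_{d_h}\end{pmatrix}.$$
Then $A'$ is injective, $B'$ is surjective, and $B'A'=J$. There is a linear map $T$ on $\mathbb R^d$ with
$$T\iota=A',\qquad B'T=\jmath^T.$$
Indeed, the first equation defines $T$ on $\operatorname{im}\iota$ consistently with the second, and a right inverse of $B'$ defines it on a complement. The map $T$ is injective, because $\ker T\subset\ker\jmath^T\subset\operatorname{im}\iota$ and $A'$ is injective.

Let $\tilde P_k=T^TT$. As $T(T^TT)^{-1}T^T$ is an orthogonal projection,
$$\iota^T\tilde P_k\iota=P_k+\varepsilon I,\qquad \jmath^T\tilde P_k^{-1}\jmath=B'T(T^TT)^{-1}T^TB'^T\preceq R_k+\varepsilon I.$$
Apply Lemma 5 with $\tilde P_0=\tilde P_h=I$, and compress (2) by $\iota\otimes\jmath$. We obtain
$$\sum_{k=1}^h(P_{k-1}+\varepsilon I)\otimes(R_k+\varepsilon I)\ \succeq\ \iota^T\Phi\iota\otimes I-I\otimes\jmath^T\Psi\jmath. \tag{5}$$

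By Cauchy interlacing, the $i$-th smallest eigenvalue of $\iota^T\Phi\iota$ is at least $\phi_i$. The $j$-th smallest eigenvalue of $\jmath^T\Psi\jmath$ is at most $\psi_{p+j}$. So the right side of (5) has one eigenvalue at least $\rho_m-\delta$ for each pair $(i,j)$ with
$$i\le p+r,\qquad j>p,\qquad c_j\le c_i.$$

Let $n_a$ be the number of indices of color $a$ in the middle range $p+1,\dots,p+r$. The admissible pairs include:

- $\sum_{a\le b}n_an_b$ pairs with both indices in the middle range;
- $pn_1$ pairs with $i\le p$ and $j$ a middle index of color $1$;
- $qn_m$ pairs with $j>p+r$ and $i$ a middle index of color $m$.

Their total is at least $\kappa_m$. Letting $\delta\to0$ and then $\varepsilon\to0$ finishes the proof. ∎

**Proposition 7 (Upper bound).** *Let $m\ge h-1$ and $\delta>0$. There is a $\theta\in\mu^{-1}(J)$ at which at most $\kappa_{m+1}$ eigenvalues of $K$ exceed $\rho_m+\delta$.*

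*Proof.* Choose $n_1,\dots,n_{m+1}$ attaining $\kappa_{m+1}$. Choose colors $c_1,\dots,c_r$ so that color $a$ occurs $n_a$ times. With the functions of Lemma 4, let
$$W_k=\operatorname{diag}\Big(\sqrt{x_k(c_i)/x_{k-1}(c_i)}\Big)_{i\le r},$$
padded with zeros. Then $\mu(\theta)=J$ and $K$ is diagonal. Its entry for input coordinate $i$ and output coordinate $j$ is as follows.

| | $j\le r$ | $j>r$ |
|---|---|---|
| $i\le r$ | $\sum_kx_{k-1}(c_i)/x_k(c_j)$ | $x_{h-1}(c_i)$ |
| $i>r$ | $1/x_1(c_j)$ | $0$ |

By (a) and (c), the upper left entry is below $\rho_m+\delta$ if $c_i<c_j$. If $c_j\ge2$, the lower left entry is at most $1/x_1(2)$, which is a term of the sum in (c) for $c=1$. If $c_i\le m$, the upper right entry is at most $x_{h-1}(m)$, which is a term of that sum for $c=m$. The number of remaining entries in these three blocks is $\sum_{a\le b}n_an_b+pn_1+qn_{m+1}=\kappa_{m+1}$. ∎

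*Proof of Theorem 2.* We first show that $\inf_{\mu^{-1}(J)}\nu_i(K)=\Lambda_i^0$.

- If $i>\kappa_h$, use Proposition 7 with $m=h-1$.
- If $\kappa_{m+1}<i\le\kappa_m$ with $m\ge h$, use Propositions 6 and 7.
- If $i\le r(r+1)/2$, Proposition 6 gives $\nu_i(K)\ge\rho_m$ for all $m\ge h$, hence $\nu_i(K)\ge h$. When every layer is $I_r$ padded with zeros, (1) gives $K\preceq hI$.

It remains to pass from $J$ to $W^*$. Rotating the input and output spaces does not change the singular values of $D\mu$. Multiplying every layer by $\sigma_r^{1/h}$ multiplies $\mu$ by $\sigma_r$ and $K$ by $\sigma_r^{2-2/h}$. So we may assume that $W^*=UJ$, where $U$ is diagonal with entries in $[1,\chi]$.

Let $\Theta$ be the linear map that replaces $W_h$ by $U^{-1}W_h$. It maps $M$ onto $\mu^{-1}(J)$, its singular values lie in $[1/\chi,1]$, and
$$D\mu(\theta)=U\circ D\mu(\Theta\theta)\circ\Theta.$$
Therefore $\chi^{-2}\nu_i(K(\Theta\theta))\le\nu_i(K(\theta))\le\chi^2\nu_i(K(\Theta\theta))$. Lemma 1 now gives the stated bounds. For isotropic data, $C_-=C_+=\sigma_r^{2-2/h}$. ∎

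**Remark 1 (The final height is a codimension).** Let $d'_0\le\dots\le d'_h$ be the sorted widths of a network. By Pepin Lehalleur and Rimányi (2024, Theorem 6.1), the codimension of $\mu^{-1}(0)$ is the minimum of $\sum_{1\le j\le i\le h}n_i(n_j+d'_j-d'_{j-1})$ over non-negative integers with sum $d'_0$. For the widths $(d_0,r,\dots,r,d_h)$ this program equals $\kappa_h$, after relabeling the variables. Thus the final height is the codimension of the zero fiber of the thinnest network with the same function space.

### 4.2 Asymptotic behavior of the eigenvalues on $M$

Recall that $\lambda_i$ is *proper* if its sublevel sets in $M$ are compact. This is much rarer than being bounded away from zero.

**Theorem 8 (The proper eigenvalues).** *The function $\lambda_i$ is proper if and only if $i\le\pi$, where*

- *$\pi=\min(d_0,d_2)$ if $h=2$;*
- *$\pi=0$ if two consecutive hidden layers are wider than $r$;*
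- *$\pi=r$ in all other cases.*

*Proof.* By the reduction above, it suffices to consider $\nu_i(K)$ on the closed set $\mu^{-1}(J)$.

Start from the point where every layer is a padded $I_r$. Multiply the first diagonal entry of $W_1$ by $t$ and that of $W_2$ by $1/t$. As $t\to\infty$, the matrix $K$ stays bounded apart from a term of rank $\operatorname{rank}R_2$. This rank is $d_2$ if $h=2$ and $r$ otherwise. As $t\to0$, the unbounded term has rank $d_0$. Finally, if hidden layers $k$ and $k+1$ are both wider than $r$, the entry $(r+1,r+1)$ of $W_{k+1}$ can vary freely without changing any $A_j$ or $B_j$. So $\nu_i(K)$ is not proper for $i>\pi$.

For $h=2$, we have $K=I\otimes R_1+P_1\otimes I$. Hence $\nu_\pi(K)\ge\max(\|W_1\|_2^2,\|W_2\|_2^2)$, which proves properness.

In the last case, suppose that $\nu_r(K)\le C$. The identity $B_kA_k=J$ gives
$$\nu_r(R_k)\|P_k\|_2\ge1,\qquad\nu_r(P_k)\|R_k\|_2\ge1. \tag{6}$$
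Since $K\succeq P_{k-1}\otimes R_k$, it follows that $\|P_{k-1}\|_2\le C\|P_k\|_2$ and $\|R_k\|_2\le C\|R_{k-1}\|_2$. As $\|P_h\|_2=\|R_0\|_2=1$, all $A_k$ and $B_k$ are bounded in terms of $C$. By (6), their $r$-th singular values are bounded below.

This bounds $W_1=A_1$ and $W_h=B_{h-1}$. For $1<k<h$, either $d_{k-1}=r$ or $d_k=r$. Accordingly, $W_kA_{k-1}=A_k$ or $B_kW_k=B_{k-1}$ bounds $W_k$. ∎

### 4.3 Dynamics of gradient descent

After the change of variables $\theta\mapsto E^{-1/2}\theta$, the Jacobian of $G$ becomes the symmetric matrix $I-\tilde H$, where $\tilde H=E^{1/2}H_LE^{1/2}$. On $M$ we have
$$(\min_j\eta_j)\,\lambda_i\le\nu_i(\tilde H)\le(\max_j\eta_j)\,\lambda_i. \tag{7}$$

**Lemma 9 (Regular minima are dense).** *The set $M\setminus S(G)$ is dense in $M$.*

*Proof.* For $\theta\in M$ and $t>0$, the point $\theta_t=(t^{1-h}W_1,tW_2,\dots,tW_h)$ lies in $M$. We have $D\mu(\theta_t)=t^{h-1}Z_1+t^{-1}Z_2$ for fixed matrices $Z_1,Z_2$. So as $t\to\infty$, each singular value of $D\mu(\theta_t)$ tends to $0$ or to $\infty$. By Lemma 1 and (7), so does each eigenvalue of $\tilde H(\theta_t)$. The Laurent polynomial $\det DG(\theta_t)$ is therefore non-zero for large $t$. It has finitely many zeros, so it is non-zero for values of $t$ arbitrarily close to $1$. ∎

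**Theorem 10 (Dimension of $W^s_{\rm reg}(M)$).** *If all step-sizes lie in $I_\kappa$, then*
$$\dim_HW^s_{\rm reg}(M)=d_\theta-\kappa.$$
*In particular, for ordinary gradient descent with $\eta>2/C_-$, this dimension is $d_\theta-\kappa_h$.*

For the lower bound we use the center-stable manifold theorem.

**Lemma 11 (Shub 1987, Theorem III.7).** *Let $\bar\theta$ be a fixed point of a smooth local diffeomorphism $G$. Let $V^{cs}$ be the sum of the generalized eigenspaces of $DG(\bar\theta)$ for eigenvalues of modulus at most $1$. There are a $C^1$ disc $Z$ tangent to $V^{cs}$ at $\bar\theta$ and a ball $B$ around $\bar\theta$ such that $G(Z)\cap B\subset Z$, and every point whose forward orbit stays in $B$ lies in $Z$.*

*Proof of Theorem 10.* We work in the variables in which $DG$ is symmetric.

*Upper bound.* We may assume $\kappa\ge1$, and we use the standard cone argument. Fix $\bar\theta\in M$. Let $V^u$ be spanned by the eigenvectors of $DG(\bar\theta)$ with eigenvalues of modulus greater than $1$. Its orthogonal complement is $V^{cs}$, and $\dim V^u\ge\kappa$ by (7).

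Write the least of these moduli as $1+4\varepsilon$. Choose an open ball $B$ around $\bar\theta$ on which $\|DG-DG(\bar\theta)\|_2\le\varepsilon$. Suppose that two points of $B$ have a difference $v\ne0$ with $\|v^{cs}\|\le\|v^u\|$. Then the difference $v'$ of their images satisfies
$$\|v'^{\,u}\|\ge(1+2\varepsilon)\|v^u\|\ge\|v'^{\,cs}\|.$$
Iterating shows that the two orbits cannot both stay in $B$. The set $Z_B$ of points whose orbit stays in $B$ is thus a Lipschitz graph over a subset of $V^{cs}$. Hence $\dim_HZ_B\le d_\theta-\kappa$.

Countably many such balls cover $M$, and
$$W^s(M)\subset\bigcup_B\bigcup_{n\ge0}G^{-n}(Z_B). \tag{8}$$
Near a point of $W^s_{\rm reg}(M)$, each $G^n$ is a local diffeomorphism and so preserves Hausdorff dimension. Taking countable covers proves the upper bound.

*Lower bound.* By (7) and Lemma 9, there is a $\bar\theta\in M\setminus S(G)$ at which $\kappa$ eigenvalues of $\tilde H$ exceed $2$ and all the others are below $2$. Then $V^{cs}=T_{\bar\theta}M\oplus V^s$ has dimension $d_\theta-\kappa$. The restriction $A$ of $DG(\bar\theta)$ to $V^s$ satisfies $\|A\|_2<1$.

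The disc $Z$ of Lemma 11 contains all points of $M$ near $\bar\theta$, since they are fixed. Choose $C^1$ coordinates $(z,y)$ on $Z$, centered at $\bar\theta$ and tangent to this splitting, in which $M=\{y=0\}$. Then
$$G(z,y)=(z,Ay)+e(z,y),\qquad e(z,0)=0,\qquad De(0,0)=0.$$
So $\|e(z,y)\|\le\frac12(1-\|A\|_2)\|y\|$ on a neighborhood of $\bar\theta$, which we take disjoint from $S(G)$. For every point of $Z$ close enough to $\bar\theta$, the $y$-coordinate decays geometrically and the $z$-coordinate moves a total distance $O(\|y_0\|)$. The orbit therefore stays in the neighborhood and converges to a point of $M$. Thus $W^s_{\rm reg}(M)$ contains a disc of dimension $d_\theta-\kappa$. ∎

**Remark 2 (Comparison with Crăciun and Ghoshdastidar).** Definition 2 gives $\kappa_h<N$ unless $d_0=d_h=1$. Outside that case, the smallest non-zero eigenvalue has infimum zero, and their set of weakly stable minima is non-empty at every step-size. Their measure-zero theorem is unaffected. By Lemma 9 the polynomial $\det DG$ is non-zero, so preimages of null sets under $G$ are null. Then (8) shows that $W^s(M)$ is null for $\eta>2/\Lambda_1$. Fang, Calhoun and Bi (2026) also prove this conclusion in their setting.

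## 5 Extension: Coordinate-wise Step-Sizes

Theorem 10 excludes orbits through $S(G)$ because $G$ can collapse a positive-dimensional set to a point, so that taking preimages may raise dimension. A generic perturbation of the step-sizes, however small, prevents this.

**Theorem 12 (Dimension of $W^s(M)$).** *For almost every $(\eta_1,\dots,\eta_{d_\theta})\in I_\kappa^{d_\theta}$,*
$$\dim_HW^s(M)=d_\theta-\kappa.$$

The proof rests on a fact about arbitrary polynomial losses. We use three standard properties of semialgebraic sets (van den Dries 1998):

- choices from semialgebraic families can be made semialgebraically;
- semialgebraic sets have cylindrical decompositions into finitely many $C^1$ cells;
- the domain of a semialgebraic map splits into finitely many $C^1$ submanifolds, on each of which the map has constant rank.

**Proposition 13 (Generic gradient descent maps have finite fibers).** *Let $L:\mathbb R^d\to\mathbb R$ be a polynomial. For almost all positive $\eta_1,\dots,\eta_d$, every fiber of $G$ is finite.*

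*Proof.* Put $t_j=1/\eta_j$ and $F_t(\theta)=(t_j\theta_j)_j-\nabla L(\theta)$, so that $G=E\circ F_t$. The set of $t$ for which $F_t$ has an infinite fiber is semialgebraic. Suppose that it has positive measure, and hence non-empty interior.

On this set, choose $y(t)$ semialgebraically so that $F_t^{-1}(y(t))$ is infinite. Decompose $\{(t,\theta):F_t(\theta)=y(t)\}$ into cells. Over an open cell $U$ of parameters $t$, one of them has infinite fibers. This gives a $C^1$ map $\theta:U\times(0,1)\to\mathbb R^d$, injective in its second variable $s$, with $F_t(\theta(t,s))=y(t)$. In particular, $y$ is $C^1$ on $U$.

Each $\theta(t,s)$ is a critical point of
$$\theta\mapsto\tfrac12\sum_jt_j\theta_j^2-L(\theta)-\langle y(t),\theta\rangle.$$
The critical value therefore has zero derivative in $s$, and is a function $v(t)$ of $t$ alone. Differentiating in $t_j$ gives
$$\tfrac12\theta_j(t,s)^2=\partial_jv(t)+\langle\partial_jy(t),\theta(t,s)\rangle\qquad(j=1,\dots,d).$$

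For fixed $t$, infinitely many points thus solve one system that equates each $\theta_j^2$ to an affine function of $\theta$. By induction on the degree, every polynomial agrees on the solution set with a multilinear polynomial. Multilinear polynomials form a space of dimension $2^d$, so there are at most $2^d$ solutions. This is a contradiction. ∎

*Proof of Theorem 12.* Take step-sizes for which $G$ has finite fibers. Split $\mathbb R^{d_\theta}$ into finitely many submanifolds on which $G$ has constant rank. Finite fibers force each restriction to be an immersion, and hence locally bi-Lipschitz onto its image. So $\dim_HG^{-1}(A)\le\dim_HA$ for every set $A$. The upper bound follows from (8), and the lower bound from Theorem 10. ∎

## 6 Discussion

For linear networks, the loss of stability at the critical step-size is in general the first in a finite sequence of transitions. For large square targets, a fraction of about $\frac12+\frac1{2h}$ of the normal directions is eventually unstable at every minimum, and no step-size forces more. We close with the questions that our arguments leave open.

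**Where are the steps for anisotropic data?** Theorem 2 locates them only within the factor $C_+/C_-$. Fang, Calhoun and Bi (2026) give the first one exactly, but we have no exact formula for the others.

**Does Theorem 12 hold for equal step-sizes?** For $E=\eta I$ we have proved $\dim_HW^s(M)\ge d_\theta-\kappa$, with equality for $W^s_{\rm reg}(M)$. We have not ruled out that orbits passing through $S(G)$ contribute a larger dimension.

**Why does the zero fiber appear?** After rescaling the layers, increasing the step-size is equivalent to shrinking the target towards zero. This makes Remark 1 plausible, but we obtain the equality only by comparing two formulas. A direct proof might extend to other homogeneous models.

## Appendix A. Construction of the Extremal Profiles

We first find a log-concave eigenvector of the tight path, and then build the functions of Lemma 4 from it.

### A.1 A log-concave eigenvector

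For $w\in(0,\infty)^m$, extended by zero to $\mathbb Z$, put
$$\bar w_s=(w_s\cdots w_{s+h-1})^{1/h},\qquad \mathcal T(w)_i=\sum_{s=i-h+1}^{i}\bar w_s\quad(1\le i\le m).$$

**Lemma 14.** *For $m\ge h-1$ there is a positive log-concave sequence $w_1,\dots,w_m$ with $\mathcal T(w)=\rho_mw$.*

*Proof.* For $m=h-1$ both sides vanish, and we take $w=1$. Let $m\ge h$, and let $w^*$ be a maximizer in Definition 3.

Some $h$ consecutive entries of $w^*$ are positive. If $w^*$ had a zero entry, it would have one adjacent to a run of at least $h$ positive entries. Raising that entry to $\varepsilon$ would gain at least a constant times $\varepsilon^{1/h}$, while renormalizing would cost $O(\varepsilon)$. So $w^*$ is positive. The Lagrange condition says that $\mathcal T(w^*)$ is a multiple of $w^*$, and summing the entries shows that the multiple is $\rho_m$.

Consider the continuous map $u\mapsto\log(\mathcal T(e^u)/\rho_m)$ on $\mathbb R^m$. It is order preserving, commutes with adding constants, and fixes $u^*=\log w^*$. It therefore preserves the box $\{\|u-u^*\|_\infty\le\|u^*\|_\infty\}$, which contains $0$.

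The map also preserves concavity. If $w$ is log-concave, so is $(\bar w_s)_{1\le s\le m-h+1}$, because its logarithm is an average of concave sequences. The sequence $\mathcal T(w)$ is its convolution with $h$ ones. A convolution of positive log-concave sequences is log-concave (Stanley 1989, Proposition 2).

The concave sequences in the box form a non-empty compact convex set. Brouwer's theorem gives a fixed point $u$ in it, and we take $w=e^u$. ∎

### A.2 Proof of Lemma 4

Take $w$ from Lemma 14. Interpolate $\log w_i$ linearly on $[1,m]$, and extend with slope $t$ on the left and slope $-t$ on the right. For large $t$ this function is concave. Mollify it so that it changes by at most $1/t$, and subtract $s^2/t$. The result is a smooth, strictly concave function $u$.

Put $\omega=e^u$. As $t\to\infty$, we have $\omega(i)\to w_i$ for $1\le i\le m$, and $\omega(i)\to0$ for every other integer $i$. Define
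$$\bar\omega(s)=\prod_{j=0}^{h-1}\omega(s+j)^{1/h},\qquad x_k(s)=\frac{\omega(s-k)\cdots\omega(s-1)}{\bar\omega(s-k)^k},\qquad\beta(s)=\frac{\omega(s)}{\omega(s-1)}.$$
Then $x_0=x_h=1$, and
$$\log x_k(s)=\frac1h\sum_{a=1}^k\ \sum_{b=0}^{h-k-1}\big(u(s-a)-u(s+b)\big). \tag{9}$$
By strict concavity, each summand is strictly increasing in $s$ and $\beta$ is decreasing. This proves (a).

Cancelling common factors gives
$$\frac{x_{k-1}(s)}{x_k(s+1)}=\frac{\bar\omega(s-k+1)}{\omega(s)}\qquad(1\le k\le h). \tag{10}$$
Dividing (10) at $(k,s-1)$ by (10) at $(k+1,s)$ proves (b).

For an integer $c\in[1,m]$, the sum over $k$ of (10) at $s=c$ tends to $\mathcal T(w)_c/w_c=\rho_m$ as $t\to\infty$. This proves (c) for large $t$.

Finally, let $0<k<h$, and recall that $m\ge h-1$. At $s=1$, the arguments $s+b$ in (9) lie in $[1,m]$, while the arguments $s-a$ lie outside it. At $s=m+1$ the roles are reversed. Hence $x_k(1)\to0$ and $x_k(m+1)\to\infty$, which proves (d) for large $t$. ∎
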